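# THE NUMBER OF LABELS NEEDED TO SOLVE AN $N$-PERSON GAME ON A PRODUCT OF UNIT SIMPLICES

Claude

*Autonomous unpublished manuscript*

The simplicial algorithm of van der Laan, Talman and Van der Heyden learns about a game only through labels. We bound the number of labels that any algorithm needs to find an $\epsilon$-equilibrium, all other computation being free. Let there be $N$ players with $k$ strategies each, and let $P=N(k-1)k^{N-1}$. As $\epsilon\to0$, $(1+o(1))P\log_2(1/\epsilon)$ of their integer labels suffice. For $N\ge3$ and $\epsilon$ small enough in terms of $N$ and $k$, even a randomized algorithm needs $cP\log(1/\epsilon)/\log(Nk)$ of them, where $c>0$ is an absolute constant. The lower bound extends to labelling rules built from a bounded number of linear tests on two function values, and it is tight over that class. For $k=2$ and large $N$, $2^{cN}\log(1/\epsilon)$ integer labels are needed for every $\epsilon$ below an absolute constant. With vector labels, for $N\ge3$ and small enough $\epsilon$, the optimal number is of order $k^{N-1}$.

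*Key words.* Simplicial algorithm, labelling, Nash equilibrium, query complexity.

## 1. Introduction

Our subject is the number of function evaluations needed to solve a nonlinear complementarity problem (NLCP) on a product $S$ of $N$ unit simplices. We use the terminology of van der Laan, Talman and Van der Heyden [14]. The coordinates of $x\in S$ in the $j$th simplex are written $x_{jh}$. A *datum* is a continuous function $z$ on $S$ with $\sum_h x_{jh}z_{jh}(x)=0$ for every $j$. The NLCP asks for a point with $z(x)\le0$. Logarithms are to base 2.

Our data come from games. Each of $N$ players has $k\ge2$ pure strategies, numbered $0,\dots,k-1$, and player $j$ has payoff $u_j$ with values in $[0,1]$. The datum is $z_{jh}(x)=u_j(h,x_{-j})-u_j(x)$. The *regret* of player $j$ is $\max_h z_{jh}(x)$, and $x$ is an *$\epsilon$-equilibrium* if no regret exceeds $\epsilon$. The datum depends linearly on the
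$$P=N(k-1)k^{N-1}$$
payoff differences $u_j(h,\cdot)-u_j(0,\cdot)$.

The algorithm of [14] sees $z$ only through labels. Its vector label is $z(x)$, up to a known shift. Its integer label is
$$l(x)=\text{the lexicographically first pair }(j,h)\text{ maximizing }z_{jh}(x).\tag{1.1}$$
We also consider the best response label
$$l(x)=\{(1,h_1),\dots,(N,h_N)\},\quad h_j\text{ the first maximizer of }z_{jh}(x).\tag{1.2}$$
In [14, Table 4] performance is measured by the number of labels used to reach accuracy $10^{-8}$, the mesh being halved at each restart. We ask how small such a count can be made in the worst case, by any method.

Hirsch, Papadimitriou and Vavasis [8] proved exponential lower bounds for fixed points of Lipschitz functions. Their functions are not data of games. For games, Babichenko [1] and Rubinstein [13] obtained bounds $2^{\Omega(N)}$ on payoff queries at a fixed accuracy, and Babichenko and Rubinstein [2] did the same for communication. These bounds do not grow as $\epsilon\to0$. They leave open whether, after an expensive start, each further digit can be obtained cheaply, which is the purpose of restarting. For vector labels, Hadiji et al. [7] showed that solving a two-person zero-sum game exactly takes a number of evaluations linear in $k$.

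Upper bounds are known in two related models. Bei, Chen and Zhang [3] run the ellipsoid method in the space of games, with an oracle that either confirms an equilibrium or names a violated constraint. The label (1.1) offers no such confirmation. Goldberg and Marmolejo-Cossío [6] use best responses. Their bound is polynomial in $\log(1/\epsilon)$ for two players, one of whom has boundedly many strategies, but for $N$ players it is $O(N(Nk/\epsilon)^{Nk})$.

We show that for $N\ge3$ the asymptotic worst-case cost of one binary digit lies between $cP/\log(Nk)$ and $P$ labels (1.1). Thus every digit costs nearly as many labels as there are entries in the payoff tables.

In the hard games, triples of players hold polynomials whose sum is very small, and the equilibrium encodes a root determined by that sum. A comparison involving only two players reveals something about the sum only when it is nearly a tie. Producing each new near tie takes about $\log(1/\epsilon)$ bits.

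Several ideas are borrowed. Luo and Tsitsiklis [11] studied roots of additively shared polynomials, in a model with smooth real-valued messages. Simulating one query model in another follows Raz and McKenzie [12]. Games that do arithmetic go back to Bubelis [4] and to Daskalakis, Goldberg and Papadimitriou [5], and our rings generalize Jordan's matching pennies game [9]. The upper bound cuts the space of games as in [3], with a thickening similar to that used in contextual search [10].

The results are stated in §2, and the algorithm is given in §3. In §4 we reduce labels to linear measurements. The lower bounds for integer labels are proved in §5 and §6. Vector labels are treated in §7, and applications in §8.

## 2. Main results

2.1. DEFINITION. A *pair label with $\mu$ values and $\nu$ tests* is specified by a point $x\in S$, at most $\nu$ expressions $c_0+c_1z_{jh}(x)+c_2z_{j'h'}(x)$, and a function from the signs of these expressions to a set of at most $\mu$ elements, $\mu\ge2$. An algorithm may choose all of these anew at each evaluation.

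Rule (1.1) is a pair label with $\mu=Nk$ and $\nu\le(Nk)^2$. Rule (1.2) is one with $\mu=k^N$ and $\nu\le Nk^2$. Artificial labels on the boundary need no tests.

2.2. DEFINITION. An *$\epsilon$-algorithm with $L$ labels* evaluates at most $L$ labels and, for every game with the given $N$ and $k$, returns an $\epsilon$-equilibrium with probability at least $2/3$. It may randomize and compute without limit. All procedures are assumed measurable.

The upper bound is not restricted to games. Put $\|z\|=\max_{x,j,h}|z_{jh}(x)|$.

2.3. THEOREM. *Let $Z$ be a known linear space of data of dimension $P\ge1$, and let $\epsilon,\gamma\in(0,1)$. For either rule (1.1) or (1.2), a deterministic algorithm finds, for any $z\in Z$ with $\|z\|\le1$, a point with all $z_{jh}(x)\le\epsilon$, using at most*
$$1+P\,\frac{\log(12P/(\gamma\epsilon))}{\log(2/(1+\gamma))}$$
*labels.*

With $\gamma=1/3$ this is at most $1+2P\log(36P/\epsilon)$. With $\gamma=1/\log(1/\epsilon)$ it is $(1+o(1))P\log(1/\epsilon)$ as $\epsilon\to0$. Our main result is the following converse.

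2.4. THEOREM. *There is an absolute constant $c>0$ with the following property. Let $N\ge3$, $k\ge2$ and $\epsilon\le\epsilon_0(N,k,\nu)$. Every $\epsilon$-algorithm using pair labels with $\mu$ values and $\nu$ tests needs at least $cP\log(1/\epsilon)/\log\mu$ labels.*

2.5. COROLLARY. *Let $N\ge3$, $\nu\ge\mu-1$, and let $\epsilon$ be small enough in terms of $N,k,\nu$. The least possible number of such labels is $P\log(1/\epsilon)/\log\mu$, up to absolute constant factors.*

PROOF. Each payoff difference is a component of $z$ at a pure strategy vector. A $\mu$-ary search locates it within $\epsilon/2$ using $\lceil\log(2/\epsilon)/\log\mu\rceil$ labels. An equilibrium of the estimated game is an $\epsilon$-equilibrium. The lower bound is Theorem 2.4. ■

At high accuracy, therefore, no pair labelling improves on reading the game digit by digit by more than a constant factor. The threshold $\epsilon_0$ given by our proof is extremely small. The next theorem has an absolute threshold, at the price of a weaker exponent.

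2.6. THEOREM. *There are absolute constants $c,\epsilon_1>0$ and $N_1$ such that, for $k=2$, $N\ge N_1$ and $\epsilon\le\epsilon_1$, every $\epsilon$-algorithm using pair labels with $\mu,\nu\le2^N$ needs at least $2^{cN}\log(1/\epsilon)$ labels.*

2.7. THEOREM. *An exact equilibrium can be found with $k^{N-1}$ vector labels. For $N\ge3$ and $\epsilon\le\epsilon_0(N,k)$, every $\epsilon$-algorithm needs at least $ck^{N-1}$ vector labels, with $c>0$ absolute.*

## 3. An algorithm for integer labellings

The algorithm keeps a convex body $K\subset Z$ of candidate data. Let $\rho=\gamma\epsilon/(3P)$ and define
$$K_{jh}(x)=\{z\in K\mid z_{jh}(x)\ge z_{ji}(x)-\rho\text{ for all }i\},\qquad v_{jh}(x)=\frac{\operatorname{vol}K_{jh}(x)}{\operatorname{vol}K}.$$
Since $\rho>0$, each set $\{z\mid z_{jh}(x)=z_{ji}(x)-\rho\}$ is a hyperplane or empty. Hence $v_{jh}$ is continuous, by dominated convergence.

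*Step 0* [Initialization]. Set $K=\{z\in Z\mid\|z\|\le2\}$.

*Step 1* [Choice of a point]. Let $x$ solve the NLCP with datum $v_{jh}(x)-\sum_i x_{ji}v_{ji}(x)$. Every NLCP on $S$ has a solution [14, Corollary 2.5]. At this point $v_{ji}(x)=\max_h v_{jh}(x)$ whenever $x_{ji}>0$.

*Step 2* [Evaluation]. Evaluate $l(x)$. If every reported pair $(j,h)$ has $v_{jh}(x)>(1+\gamma)/2$, return $x$. Otherwise replace $K$ by $K_{jh}(x)$ for a reported pair that fails this test, and go to Step 1.

PROOF OF THEOREM 2.3. Let $z^*$ be the true datum. A reported pair $(j,h)$ maximizes $z^*_{jh}(x)$ over $h$. So $K$ always contains the ball of radius $\rho/2$ about $z^*$, which has $(\rho/4)^P$ times the initial volume. Every label but the last multiplies the volume by at most $(1+\gamma)/2$. This gives the stated count.

For correctness we use a standard fact. If a linear function $f$ has a range of length $w>0$ on $K$, then $|f|\le\rho$ on at most a fraction $2\rho P/w$ of $K$. Indeed, $K$ contains the two cones that join its largest section $f=\text{const}$ to a minimizer and a maximizer of $f$.

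Suppose the algorithm stops. Let $(j,h)$ be reported and let $x_{ji}>0$. Both $v_{jh}(x)$ and $v_{ji}(x)$ exceed $(1+\gamma)/2$, so $K_{jh}(x)\cap K_{ji}(x)$ fills more than a fraction $\gamma$ of $K$. On this set $f(z)=z_{jh}(x)-z_{ji}(x)$ satisfies $|f|\le\rho$. Thus $w<2\rho P/\gamma$, and $|f|\le\rho+w\le\epsilon$ on $K$. In particular
$$z^*_{jh}(x)-z^*_{ji}(x)\le\epsilon\quad\text{whenever }x_{ji}>0.\tag{3.1}$$
Averaging with weights $x_{ji}$ gives $z^*_{jh}(x)\le\epsilon$. Under either rule a largest component of $z^*(x)$ is among those reported. ■

## 4. From labels to linear measurements

Let $H=H_1\oplus\dots\oplus H_s$ be an orthogonal sum of Euclidean spaces, called *blocks*, and let $d=\dim H$. A *problem* consists of a subset $U$ of the unit ball of $H$ and, for each $g\in U$, a set of correct outputs.

4.1. DEFINITION. A *measurement* of $g$ is the exact value $\langle\varphi,g_\tau\rangle$, for a block $\tau$ and a direction $\varphi\in H_\tau$. The *measurement complexity* $E$ of a problem is the least number of adaptive measurements with which a randomized procedure is correct with probability at least $1/2$ for every $g\in U$.

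The directions may always be taken orthonormal. If the measured vector has a centred spherical normal distribution, then, given the answers, its component orthogonal to the measured directions is still centred spherical normal with the same variance. This follows by induction on the number of measurements.

4.2. DEFINITION. Let $0<\delta\le r$. An *$(r,\delta)$-sharing* of $g$ is a family $\theta$ of *shares* $\theta_{\tau1},\theta_{\tau2},\theta_{\tau3}\in H_\tau$, each of norm at most $r$, with
$$\theta_{\tau1}+\theta_{\tau2}+\theta_{\tau3}=\delta g_\tau,\qquad\tau=1,\dots,s.$$
A *test* is an affine function of $\theta$ that depends on at most two shares.

4.3. LEMMA. *Suppose an algorithm asks at most $L$ questions about $\theta$, each having at most $\mu$ answers determined by the signs of at most $\nu$ tests. Suppose that for every $(r,\delta)$-sharing of every $g\in U$ its output is correct for $g$ with probability at least $2/3$. If $\Lambda=r/(12\nu\delta\sqrt d)>1$, then*
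$$L\log(3\mu)+4\ge\tfrac12E\log\Lambda.\tag{4.1}$$

PROOF. We simulate the algorithm using few measurements of $g$.

Let $D$ be the $2d$-dimensional space of families $a$ with $a_{\tau1}+a_{\tau2}+a_{\tau3}=0$ for all $\tau$. Draw $a$ from the centred spherical normal distribution on $D$ with standard deviation $\alpha=r/(10\sqrt d)$. Put $\theta(a,g)_{\tau i}=a_{\tau i}+\delta g_\tau/3$. By Markov's inequality, $|a|\le r/2$ with probability at least $0.92$, and then $\theta(a,g)$ is a sharing of $g$.

At any moment let $W_\tau\subset H_\tau$ be the orthogonal complement of the directions measured in block $\tau$. The simulator knows $a$ and the projection $g^\circ$ of $g$ on the span of all measured directions. Note that $g-g^\circ\in\bigoplus W_\tau$ and $|g-g^\circ|\le1$.

Tests are handled one at a time. Given a test $\ell$, let $\psi$ and $\psi'$ be the projections of its two coefficient vectors on the corresponding spaces $W_\tau$. If both vanish, the value of $\ell$ is known. Otherwise order them and scale $\ell$ so that $1=|\psi|\ge|\psi'|$. Then $\ell(\theta(a,g))$ and $\ell(\theta(a,g^\circ))$ differ by at most $2\delta/3$. So the sign of the test is known unless
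$$|\ell(\theta(a,g^\circ))|\le\delta.\tag{4.2}$$
Call this event a *near tie*. At a near tie the simulator measures along $\psi$ and $\psi'$, which determines the test exactly. It gives up at the $n$th near tie, where
$$n=\lceil(L\log(3\mu)+4)/\log\Lambda\rceil.$$

To bound the probability of giving up, fix $g$ and the coins of the algorithm. Describe a run by its answers and by the positions of its $n$ near ties among the at most $L\nu$ tests. The number of descriptions is at most
$$\mu^L\binom{L\nu}{n}\le\mu^L\nu^nL^n/n!\le(3\mu)^L\nu^n.$$
A description determines the tests, the spaces $W_\tau$ and the points $g^\circ$ without reference to $a$. Through (4.2) it therefore confines $a$ to $n$ fixed slabs.

Consider the $i$th near tie. In the block of $\psi$ some share does not occur in the test. Let $e\in D$ be the unit vector with $\psi/\sqrt2$ in the share to which $\psi$ belongs, $-\psi/\sqrt2$ in that absent share, and zero elsewhere. The $i$th test has slope $1/\sqrt2$ along $e$. The tests of the earlier near ties are constant along $e$, because their coefficient vectors are now orthogonal to the spaces $W_\tau$.

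Condition on the component of $a$ orthogonal to $e$. This shows that the probability of the $i$th slab, given the earlier slabs, is at most
$$2\delta/(\sqrt\pi\,\alpha)\le12\delta\sqrt d/r.$$
Summing over descriptions, the simulator gives up with probability at most $(3\mu)^L\Lambda^{-n}\le1/16$.

The simulator is thus correct with probability at least $2/3-0.08-1/16>1/2$. It makes at most $2(n-1)$ measurements, and (4.1) follows. ■

## 5. The lower bound at high accuracy

We build games whose equilibria solve a problem with measurement complexity of order $Nk^N$.

The games are assembled from *agents*. Each agent has a finite strategy set and belongs to a player. A player chooses a strategy for each of his agents and receives the sum of their payoffs. The payoff of each strategy of an agent is a polynomial in the probabilities of other agents. It must be *admissible*: each monomial has no factor from the agent's own player, and at most one factor from any other player.

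Different players randomize independently, so expected payoffs are the values of these polynomials at the agents' marginal distributions. A player's regret is then the sum of his agents' regrets. Surplus strategies are made duplicates, and surplus players get payoff zero. For an agent $j$ we put $\xi_{jh}=x_{jh}-x_{j0}$ for $h\ge1$, and $\xi_{j0}=1$.

5.1. DEFINITION. A *ring* with *targets* $p_{jh}$ consists of $n\ge2$ cyclically ordered agents, each with strategies $0,\dots,\kappa-1$. Let $j'$ be the successor of $j$. Strategy $0$ of agent $j'$ pays $0$, and strategy $h\ge1$ pays $\xi_{jh}-p_{jh}$. The payoffs of the first agent have the opposite sign.

5.2. LEMMA. *There is $\gamma_0=\gamma_0(n,\kappa)\in(0,1)$ such that, if all $|p_{jh}|\le\gamma_0$ and all regrets in the ring are at most $\epsilon\le\gamma_0$, then $|\xi_{jh}-p_{jh}|\le2\kappa\epsilon$ for all $j$ and $h\ge1$.*

PROOF. First let $p=0$ and $\epsilon=0$. For $j<n$,
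$$\operatorname{supp}x_{j+1}\subset\operatorname{argmax}x_j\subset\operatorname{supp}x_j,$$
while $\operatorname{supp}x_1\subset\operatorname{argmin}x_n$. Thus $\operatorname{supp}x_n\subset\operatorname{argmin}x_n$, so $x_n$ is uniform. Then so are $x_{n-1},\dots,x_1$.

By compactness, all probabilities are at least $1/(2\kappa)$ when $\gamma_0$ is small. Every strategy then pays within $2\kappa\epsilon$ of the best one. Compare strategies $h$ and $0$. ■

**Storing a polynomial.** All auxiliary agents will have two strategies and belong to players 1, 2 and 3. Call a polynomial $p$ *readable* if each monomial has at most one factor from each player, and one of the players 1, 2, 3 does not occur in $p$.

For such $p$, form a ring of two auxiliary agents with targets $c'p$ and $0$. Here $c'>0$ is chosen so that $|c'p|\le\gamma_0$ everywhere. Give the second agent to the absent player, and the first to another of the three. The payoffs are admissible. In an $\epsilon$-equilibrium the variable $\xi/c'$ of the first agent equals $p+O(\epsilon)$, and we say that it *stores* $p$.

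One more such ring copies a stored variable to any prescribed one of the three players. Hence linear combinations and products of two stored variables can be stored, using a bounded number of agents.

**The main agents.** Let $M\ge3$. Player $j\le M$ has a main agent $j$ with $k_j\ge2$ strategies. If $M\le4$ the main agents form one ring. Otherwise they form a first ring $1,2,3$ and a second ring $4,\dots,M$. The numbers $k_j$ are constant on each ring.

Let $s=\lfloor M/3\rfloor$. The block $H_\tau$ has as orthonormal basis the monomials
$$\xi_{1h_1}\cdots\xi_{Mh_M},\qquad0\le h_i<k_i,\quad h_{3\tau-2},h_{3\tau-1},h_{3\tau}\ge1.$$
The space $H$ is the formal direct sum of the blocks, so
$$d\ge s\,k_1\cdots k_M/8.\tag{5.1}$$
Given a sharing, rename the shares of block $\tau$ as $\theta_{3\tau-2},\theta_{3\tau-1},\theta_{3\tau}$, and put $\theta_j=0$ for $j>3s$. Then
$$\theta_j=\sum_{h\ge1}\xi_{jh}\,\partial\theta_j/\partial\xi_{jh}.\tag{5.2}$$

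Let $t$ be the probability with which a designated auxiliary agent of player 1 uses strategy 1. Introduce variables $\sigma_1,\dots,\sigma_M$, where $\sigma_1$ stands for $t$ and $\sigma_j$ stands for $\sigma_{j-1}\xi_{j-1,k_{j-1}-1}$:

(i) For $j\le4$ and for $j=M$, this expression is readable. The variable $\sigma_j$ stores it, with one of the players 1, 2, 3 other than $j$ and $j'$.

(ii) For $4<j<M$, $\sigma_j$ is the product itself, namely $\sigma_4\prod_{4\le i<j}\xi_{i,k_i-1}$.

In both cases $\sigma_j$ involves neither player $j$ nor player $j'$. The main agents have the targets
$$p_{jh}=q_{jh}+\partial\theta_{j'}/\partial\xi_{j'h},\qquad q_{jh}=c''\sigma_j\xi_{j,h-1}.\tag{5.3}$$
We take $c''>0$ so small that $|q_{jh}|\le\gamma_0/2$ everywhere, and $r\le1$ so small that the derivatives obey the same bound. The resulting payoffs are admissible, and the share $\theta_j$ occurs only in the payoff of player $j$.

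If $\theta=0$ and all targets are met exactly, the $\xi_{jh}$ are functions $\xi^\circ_{jh}(t)$ of $t$. By induction, $\xi^\circ_{jh}(t)$ is a positive multiple of $t^{hk_1\cdots k_{j-1}}$. Distinct basis monomials of a block therefore become positive multiples of distinct powers of $t$. For $g\in H$ write
$$\hat g(t)=\sum_\tau g_\tau(\xi^\circ(t)),\qquad f_g(t)=t-\tfrac12+\hat g(t).$$
Thus $\hat w$ is a nonzero polynomial whenever $w$ is a nonzero vector in a single block.

Let $U$ be an open ball about $0$, of radius at most 1, such that $|\hat g|\le1/4$ and $|\hat g'|\le1/2$ on $[0,1]$ for all $g\in U$. Then $f_g$ has a unique zero $\Psi(g)$ in $[0,1]$, and it lies in $[1/4,3/4]$.

**The equation for $t$.** Define
$$F=\sum_{j=1}^M\sum_{h\ge1}\xi_{j'h}(\xi_{jh}-q_{jh}).$$
This polynomial does not involve $\theta$. For $j\le4$ and $j=M$, its $j$th term has the form $A_j-c''\sigma_jB_j$, where $A_j$ and $B_j$ involve only two players and are readable. The terms with $4<j<M$ add up to a readable polynomial.

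So a bounded number of agents suffices to store $F+\delta(t-\frac12)$ in a variable $y$ of player 1, with scale factors independent of $\delta\le1$. A last auxiliary agent, of player 2, uses strategy 1 with probability $\tilde t$. Its strategies 0 and 1 pay $0$ and $y$. The strategies 0 and 1 of the agent $t$ pay $0$ and $\frac12-\tilde t$.

The number of auxiliary agents is at most an absolute constant $b$. Below, implied constants depend only on $M$ and the $k_j$.

5.3. LEMMA. *Let $r$ be small enough, let $\theta$ be an $(r,\delta)$-sharing of $g\in U$, and let $\epsilon\le r\delta$. Every $\epsilon$-equilibrium of this game satisfies $|t-\Psi(g)|=O(r)$.*

PROOF. Lemma 5.2 and (5.3) give
$$\xi_{jh}-q_{jh}=\partial\theta_{j'}/\partial\xi_{j'h}+O(\epsilon).$$
Induction on $j$ and $h$ yields $\xi=\xi^\circ(t)+O(r)$. By (5.2) we also have
$$F=\sum_j\theta_j(\xi)+O(\epsilon)=\delta\sum_\tau g_\tau(\xi)+O(\epsilon).$$
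Hence
$$y=\delta\,(f_g(t)+O(r)).\tag{5.4}$$

If $y>4\epsilon$, then $\tilde t>3/4$, and so $t\le4\epsilon$. But then $f_g(t)\le-1/4+4\epsilon$, and (5.4) makes $y$ negative, a contradiction. Likewise $y<-4\epsilon$ forces $t\ge1-4\epsilon$ and $y>0$. Therefore $|y|\le4\epsilon$ and $f_g(t)=O(r)$. Since $f_g'\ge1/2$, the lemma follows. ■

5.4. LEMMA. *There is $\eta>0$ such that the problem of finding $\Psi(g)$ within $\eta$, for $g\in U$, has measurement complexity at least $d$.*

PROOF. Let $g$ be centred spherical normal, with standard deviation $\alpha$ so small that $\Pr(g\in U)\ge1/2$. Consider deterministic procedures that make $i$ measurements and then name a set $B\subset[0,1]$ of measure at most $\lambda$. Let $\pi_i(\lambda)$ be the supremum of $\Pr(g\in U,\ \Psi(g)\in B)$ over these procedures. We show by induction that $\pi_i(\lambda)\to0$ as $\lambda\to0$, for each $i<d$.

For a unit vector $w$ in a block, let $T(w,\beta)=\{t\in[0,1]\mid|\hat w(t)|\le\beta\}$. The polynomials $\hat w$ form a compact set not containing zero. So the supremum $\omega(\beta)$ of the measures of these sets tends to $0$ with $\beta$.

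As $i<d$, some block contains a unit vector $w$ orthogonal to all $i$ directions. The directions are determined by the first $i-1$ answers, so $w$ can be chosen from those answers. For $i\ge1$ this gives
$$\Pr(g\in U,\ \Psi(g)\in T(w,\beta))\le\pi_{i-1}(\omega(\beta)).\tag{5.5}$$
For $i=0$ take a basis monomial for $w$. The left side is then zero for small $\beta$, because $\Psi\ge1/4$.

Write $g=g^\perp+\zeta w$ with $g^\perp\perp w$, and condition on the answers and on $g^\perp$. Then $B$ and $w$ are fixed, and $\zeta$ has density at most $1/\alpha$. Consider the values of $\zeta$ for which $g\in U$ and $\Psi(g)\notin T(w,\beta)$. On this set $\zeta\mapsto\Psi(g)$ is injective, since the equation $f_g(t)=0$ can be solved for $\zeta$. Its derivative $-\hat w(\Psi)/f_g'(\Psi)$ has absolute value at least $\beta/2$. Therefore
$$\Pr(g\in U,\ \Psi(g)\in B\setminus T(w,\beta))\le2\lambda/(\alpha\beta).$$
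Add this to (5.5), and let first $\lambda$ and then $\beta$ tend to $0$. This completes the induction.

Choose $\eta$ with $\pi_{d-1}(2\eta)<1/4$. A procedure as in Definition 4.1 with fewer than $d$ measurements would, for some value of its coins, succeed on the random $g$ with probability at least $1/4$. That is impossible. ■

PROOF OF THEOREM 2.4. We distinguish three cases.

(a) $k\ge2^{b+1}$. Take $M=N$, with $k_j=\lfloor k/2^b\rfloor$ on the first ring and $k_j=k$ on the second, if there is one. No player has more than $k$ pure strategies, and $k_1\cdots k_M\ge2^{-4(b+1)}k^N$.

(b) $k<2^{b+1}$ and $N\ge b+3$. Take $M=N-b$ and all $k_j=k$. Hand each auxiliary agent to a new player of its own, which preserves admissibility. Now $k_1\cdots k_M\ge2^{-b(b+1)}k^N$.

In both cases (5.1) gives $d\ge c_1P$ with $c_1>0$ absolute. Fix $\eta$ by Lemma 5.4. Then fix $r$ so that the error in Lemma 5.3 is at most $\eta$.

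The payoffs are bounded in absolute value by some $C=C(N,k)$, and mapping them affinely into $[0,1]$ divides regrets by $2C$. Put $\delta=2C\epsilon/r$, which is at most $r$ for small $\epsilon$. An $\epsilon$-algorithm then finds $\Psi(g)$ within $\eta$, with probability at least $2/3$, for every $(r,\delta)$-sharing of $g$.

Each component of $z(x)$ is an affine function of at most one share. So Lemma 4.3 applies to pair labels, with $E\ge d$. If $\epsilon$ is small enough in terms of $N,k,\nu$, then $\log\Lambda\ge\frac12\log(1/\epsilon)\ge16$, and (4.1) gives
$$L\ge\frac{d\log(1/\epsilon)}{24\log\mu}.$$

(c) Finitely many pairs $(N,k)$ remain. For these, use a ring of two players with targets $p$ and $0$, where $p$ is a constant drawn uniformly from $[-\gamma_0,\gamma_0]$. The output must determine $p$ within $O(\epsilon)$. For fixed coins there are at most $\mu^L$ outputs, so $\mu^L=\Omega(1/\epsilon)$. This suffices after decreasing $c$. ■

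## 6. Games with two strategies at arbitrary accuracy

We use the following theorem of Babichenko and Rubinstein [2, Theorem 2.2]. There is a constant $\eta\in(0,1)$ with this property. Let the players of an $n$-person game with two strategies each be suitably divided between two parties, each knowing the payoffs of its own players. Then finding an $\eta$-equilibrium with probability $2/3$ takes $2^{\Omega(n)}$ bits of randomized communication. As usual, the parties may share their coins.

Describe such a game by the tables $g_j\in H_j=R^{2^{n-1}}$ of its payoff differences. Let $g_j(x)$ be the expected entry under $x$.

6.1. LEMMA. *Finding an $(\eta/2)$-equilibrium with probability $1/2$, for all $g$ with entries in $[-2,2]$, takes $2^{\Omega(n)}$ measurements.*

PROOF. Suppose $E\ge1$ orthonormal measurements suffice, and let the parties hold $g$ with entries in $[-1,1]$. They simulate the procedure on $g+\zeta$, where $\zeta$ is centred spherical normal with standard deviation $\alpha=\eta2^{-n-2}$. Each answer is a number $v=\langle\varphi,g_j\rangle$, known to one party, plus independent normal noise.

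Such an answer can be produced by the standard device of dithering. Let $\chi$ be the length of a standard normal vector in $R^3$, and put $\Delta=2\alpha\chi$. A uniform point of the random interval $[-\Delta/2,\Delta/2]$ is normal with standard deviation $\alpha$. The shared coins supply $\Delta$ and a uniform $u\in[0,1]$. The party knowing $v$ sends the integer $J=\lfloor v/\Delta+u\rfloor$. Then $\Delta(J-u+\frac12)-v$ is uniform on that interval, so $\Delta(J-u+\frac12)$ serves as the answer. Since $|v|\le2^n$, the message has expected length $O(n)$.

By Markov's inequality $|\zeta|\le\eta/2$ with probability at least $15/16$. In that event regrets in $g$ and $g+\zeta$ differ by at most $\eta/2$. So the output is an $\eta$-equilibrium of $g$ with probability at least $15/32$, and the parties can check it with one bit each. A bounded number of repetitions, cut off after $O(nE)$ bits, succeeds with probability $2/3$. Hence $nE\ge2^{\Omega(n)}$. ■

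PROOF OF THEOREM 2.6. Let $\epsilon_1=\eta/8$ and let $C$ be a large absolute constant.

Suppose first that $\epsilon\ge2^{-CN}$, and take $n=N$. Any label at $x$ is determined by the $N$ measurements $g_j(x)$. After rescaling payoffs, Lemma 6.1 gives $NL\ge2^{\Omega(N)}$. This suffices because $\log(1/\epsilon)\le CN$.

Now let $\epsilon<2^{-CN}$, and take $n=\lfloor N/7\rfloor$. Let $U$ consist of the $g$ for which $2^ng$ has entries in $[-2,2]$. This set lies in the unit ball. The correct outputs are the $(\eta/2)$-equilibria of $2^ng$. Put $r=\gamma_0(2,2)$ and $\delta=156\cdot2^n\epsilon/\eta$, so that $\delta\le r$.

Given a sharing, add for each share $\theta_{ji}$ a ring of two new players with targets $\theta_{ji}(x)$ and $0$. Let $y_{ji}$ be the variable $\xi$ of its first player. Strategy 0 of the original player $j$ pays $0$, and strategy 1 pays $y_{j1}+y_{j2}+y_{j3}$. There are $7n$ players, and the payoff of each involves at most one share.

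Payoffs lie in $[-3,3]$, so an $\epsilon$-algorithm delivers regrets at most $6\epsilon$. By Lemma 5.2,
$$|y_{j1}+y_{j2}+y_{j3}-\delta g_j(x)|\le72\epsilon.$$
The regrets of the original players in the game $2^ng$ are therefore at most $78\cdot2^n\epsilon/\delta=\eta/2$.

Lemma 4.3 now applies with $E=2^{\Omega(N)}$. For large $C$,
$$\log\Lambda\ge\log(1/\epsilon)-O(N)\ge\tfrac12\log(1/\epsilon).$$
Since $\log(3\mu)\le N+2$, the theorem follows from (4.1). ■

## 7. Vector labelling

With vector labels the factor $\log(1/\epsilon)$ disappears, but the dependence on $N$ remains exponential.

PROOF OF THEOREM 2.7. Evaluate $z$ at the $k^{N-1}$ pure strategy vectors whose entries sum to $0$ modulo $k$. For each player, every choice of the opponents occurs in one of these vectors, and the label there gives all his payoff differences against it. Thus $z$ is known everywhere, and an equilibrium can be computed.

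For the lower bound take the games of §5 in cases (a) and (b), with $\delta=r$ and $\epsilon\le r^2/(2C)$. Use the sharing $(\delta g_\tau,0,0)$. Only the $k$ components of $z(x)$ belonging to player $3\tau-2$ depend on $g_\tau$, and each is affine in it. A vector label is thus determined by $sk$ measurements. Lemmas 5.3 and 5.4 and inequality (5.1) give
$$skL\ge d\ge s\,k_1\cdots k_M/8,$$
so $L\ge ck^{N-1}$. In case (c) at least one label is needed. ■

## 8. Applications

*Application 1: restarts.* By [14, Lemma 2.6], if each component of $z$ varies by less than $\eta$ on every simplex of a subdivision labelled by (1.1), then every point of a complete simplex is a $2\eta$-equilibrium. Data of games are Lipschitz with a constant depending only on $N$ and $k$. So $R$ restarts, each halving the mesh, yield accuracy $O(2^{-R})$.

Let $N\ge3$ and let $R$ be large in terms of $N$ and $k$. By Theorem 2.4 there is a game on which these restarts use on average $\Omega(Nk^N/\log(Nk))$ integer labels each. No choice of triangulations or restart points avoids this. The hard game depends on $R$.

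*Application 2: best responses.* A query in [6] returns one player's best response, and a label (1.2) consists of $N$ such queries. By (3.1), the output of our algorithm under (1.2) uses only strategies that pay within $\epsilon$ of the best. This is the solution concept of [6]. Their bound $O(N(Nk/\epsilon)^{Nk})$ therefore improves to $O(NP\log(P/\epsilon))$. Conversely, one such query is a pair label with $k$ values. So $cP\log(1/\epsilon)/\log k$ queries are needed when $N\ge3$ and $\epsilon$ is small enough.

Three limits of these results should be noted. For the particular rule (1.1), a factor of order $\log(Nk)$ separates our two bounds. The proofs of Theorems 2.4 and 2.6 allow arbitrary affine tests on the payoffs of two players, but they do not cover tests involving three. Finally, the algorithm of §3 economizes only on labels, since each of its steps solves an auxiliary NLCP.
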